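# Short Proofs of Fairness Transferability Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much machinery does it take to certify that a fair predictor stays nearly fair when its data distribution moves? Chen, Raab, Wang and Liu bound the worst-case disparity under Lipschitz and subadditivity conditions, and give explicit bounds for demographic parity under covariate shift and label shift. We reprove these four theorems, each in a few lines and independently of the others. The covariate-shift bound comes from conservation of mass: what the accepted part of a group gains, the rejected part loses. This argument needs no covariance identity or auxiliary lemma, and it shows which shifts attain the bound. We also repair a step in the subadditivity proof and show that the Lipschitz theorem must be read as a statement about monotone curves.

## 1 Introduction

*Fairness transferability* is the extent to which a guarantee checked on a *source* distribution survives on a different *target* distribution. Chen et al. [1] give each group a budget for distribution shift and bound the largest disparity that a fixed policy can reach within those budgets.

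For demographic parity under covariate shift, their theorem says that a group with acceptance rate $\beta$ and density ratio $\omega$ adds at most $\sqrt{\beta(1-\beta)\operatorname{Var}\omega}$ to the gap between two groups.

Our proof splits the group by the decision it receives. If the acceptance rate rises by $\delta$, then a part of size $\beta$ gains mass $\delta$ and a part of size $1-\beta$ loses it. A mean square is at least the square of the mean on each part, so

$$
\operatorname{Var}\omega\ \ge\ \frac{\delta^2}{\beta}+\frac{\delta^2}{1-\beta}\ =\ \frac{\delta^2}{\beta(1-\beta)} .
$$

The triangle inequality then gives the theorem.

### 1.1 Related Work

The framework and the four theorems are due to Chen et al. [1]. The elementary ideas we use also have precedents.

**Fairness subject to Distribution Shift:** Schumann et al. [2] bound transferred fairness using domain-adaptation divergences. Wang et al. [3] use group-wise total variation when group labels are noisy. Closest to us, Jiang et al. [4] isolate the triangle inequality that reduces two-group demographic parity to changes in acceptance rates. Asiaee and Aryan [5, Proposition 4.6] compute drift under label shift from the affine dependence of acceptance rates on label frequencies. Both steps already occur inside the proofs of [1], and we keep them.

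**Change of Measure:** The inequality displayed above is classical. It is a case of the Hammersley–Chapman–Robbins inequality [6, 7], and also of data processing for $f$-divergences [8, 9]. Our argument is the two-cell, quadratic case of the convexity argument behind data processing. Liu, Fan and Gündüz [10] derive change-of-measure inequalities by applying data processing to the indicator of an event.

**Real Analysis:** For the general bounds, we use the usual subdivision argument for subadditive functions [11, Chapter VII] and the textbook extremum argument that deduces monotonicity from a derivative bound.

### 1.2 Our Contributions

The result that [1] calls primary, its Equation (9), says that disparity is at most its supremum, and holds by definition. The mathematical content lies in the theorems that estimate this supremum. We take the covariate-shift bound (Theorem 4.1) as the main theorem. So that nothing depends on that choice, we also prove the two general theorems (Theorems 3.2 and 3.4) and the label-shift bound (Theorem 5.1).

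The proofs allow arbitrary feature spaces, stochastic policies and any finite number of groups. They invoke none of the cited results. Section 6 identifies what they remove from earlier arguments.

## 2 Formulation

*Complete proofs are collected in Appendix A.*

### 2.1 Algorithmic Prediction

An example consists of a **feature** $X$, a **label** $Y$ and a **group** $G\in\mathcal G$, where $|\mathcal G|=n\ge2$. We write $\mathcal S$ and $\mathcal T$ for the source and target distributions, and $\mathcal S_g,\mathcal T_g$ for their laws of $(X,Y)$ given $G=g$. A fixed policy $\pi$ draws a **prediction** $\hat Y\sim\pi(X,G)$, independently of $Y$ given $(X,G)$.

### 2.2 Statistical Group-Fairness

A *premetric* is a function $\Psi\ge0$ on pairs of distributions with $\Psi(p\parallel p)=0$. If $p_g$ is the law of $(X,Y,\hat Y)$ in group $g$ under $\pi$ and $\mathcal T$, the associated *disparity* is

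$$
\Delta^\star(\pi,\mathcal T):=\sum_{g,h}\Psi(p_g\parallel p_h).
$$

**Example.** For binary predictions, let $\beta_g(\mathcal T):=\Pr_{\pi,\mathcal T}(\hat Y=1\mid G=g)$. The violation of *demographic parity* is

$$
\Delta^\star_{\mathsf{DP}}(\pi,\mathcal T):=\sum_{\{g,h\}}\big|\beta_g(\mathcal T)-\beta_h(\mathcal T)\big| .
$$

Each unordered pair is counted once, as in the proofs of [1]. This corresponds to taking $\Psi$ to be half the absolute difference of acceptance rates.

Abbreviate $\beta_g:=\beta_g(\mathcal S)$ and $\delta_g:=\beta_g(\mathcal T)-\beta_g$. The term for $\{g,h\}$ grows by at most $|\delta_g|+|\delta_h|$, and each group belongs to $n-1$ pairs. Hence

$$
\Delta^\star_{\mathsf{DP}}(\pi,\mathcal T)\le\Delta^\star_{\mathsf{DP}}(\pi,\mathcal S)+(n-1)\sum_g|\delta_g| . \tag{1}
$$

### 2.3 Vector-Bounded Distribution Shift

Targets range over a fixed family that contains $\mathcal S$. Shift is measured by the vector $\mathbf D(\mathcal T\parallel\mathcal S)$ with entries $D_g(\mathcal T_g\parallel\mathcal S_g)$. Each entry is nonnegative and vanishes exactly when $\mathcal T_g=\mathcal S_g$. We write $\preceq$ for coordinatewise order and $\mathbf e_g$ for the coordinate vectors.

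**Restricted Distribution Shift.** Under *covariate shift*, all members of the family share the conditional law of $Y$ given $(X,G)$. Under *label shift*, they share the conditional law of $X$ given $(Y,G)$.

## 3 General Bounds

**Definition 3.1.** For a budget $\mathbf b\succeq0$, the worst-case disparity is

$$
v(\mathbf b):=\sup\{\Delta^\star(\pi,\mathcal T):\mathbf D(\mathcal T\parallel\mathcal S)\preceq\mathbf b\}.
$$

An upper bound on $v(\mathbf B)$ therefore applies to every target within budget $\mathbf B$. A zero budget forces $\mathcal T_g=\mathcal S_g$ for all $g$, so $v(0)=\Delta^\star(\pi,\mathcal S)$.

### 3.1 Lipschitz Conditions

Call a continuous curve of budgets *monotone* if no coordinate decreases along it.

**Theorem 3.2** ([1, Theorem 3.2]). *Suppose that $v$ is differentiable, with $\nabla v\preceq\mathbf L$, at every point of some monotone curve from $0$ to $\mathbf B$. Then*

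$$
v(\mathbf B)\le\Delta^\star(\pi,\mathcal S)+\mathbf L\cdot\mathbf B .
$$

The reason is that $v(\mathbf b)-\mathbf L\cdot\mathbf b$ cannot increase along the curve. Monotonicity is not stated in [1], but the proof there uses it when integrating $\nabla v\preceq\mathbf L$ against $d\mathbf b$. Appendix A.1 shows that the statement is false without it.

### 3.2 Subadditivity Conditions

**Definition 3.3.** The worst-case increase in disparity is $w(\mathbf b):=v(\mathbf b)-v(0)$.

**Theorem 3.4** ([1, Theorem 3.4]). *Suppose that $w(\mathbf a+\mathbf c)\le w(\mathbf a)+w(\mathbf c)$ whenever $\mathbf a,\mathbf c\succeq0$ and $\mathbf a+\mathbf c\preceq\mathbf B$. If $w$ has right partial derivatives $L_g$ at $0$, then*

$$
v(\mathbf B)\le\Delta^\star(\pi,\mathcal S)+\mathbf L\cdot\mathbf B .
$$

The proof cuts the budget into small pieces, each of which is controlled by a derivative at the origin.

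## 4 Covariate Shift

As in [1], suppose that the target law of $X$ in group $g$ has a density $\omega_g$ with respect to the source law. Write $\operatorname{Var}_{\mathcal S}[\omega_g]$ for its variance under $\mathcal S_g$. Infinite variance is allowed, with the convention $0\cdot\infty=0$.

**Theorem 4.1** (for $n=2$, [1, Theorem 4.1]). *For binary predictions under covariate shift,*

$$
\Delta^\star_{\mathsf{DP}}(\pi,\mathcal T)\le\Delta^\star_{\mathsf{DP}}(\pi,\mathcal S)+(n-1)\sum_g\sqrt{\beta_g(1-\beta_g)\operatorname{Var}_{\mathcal S}[\omega_g]} .
$$

The proof also identifies extremal shifts. Let $\pi$ be deterministic and $0<\beta_g<1$. Any $\delta_g\in[-\beta_g,1-\beta_g]$ is realized by the density

$$
\omega_g=\begin{cases}1+\delta_g/\beta_g&\text{on accepted features},\\ 1-\delta_g/(1-\beta_g)&\text{on rejected features},\end{cases} \tag{2}
$$

whose variance is exactly $\delta_g^2/(\beta_g(1-\beta_g))$. For two groups, raising the larger acceptance rate and lowering the smaller one in this way gives equality in Theorem 4.1.

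With finitely many classes, define $\Delta^\star_{\mathsf{DP}}$ by summing the disparities of the events $\{\hat Y=y\}$. Put $\beta_{g,y}:=\Pr_{\pi,\mathcal S}(\hat Y=y\mid G=g)$.

**Corollary 4.2** (cf. [1, Corollary 4.2]). *If $\operatorname{Var}_{\mathcal S}[\omega_g]\le B_g$ for all $g$, then*

$$
\Delta^\star_{\mathsf{DP}}(\pi,\mathcal T)\le\Delta^\star_{\mathsf{DP}}(\pi,\mathcal S)+(n-1)\sum_y\sum_g\sqrt{\beta_{g,y}(1-\beta_{g,y})B_g} .
$$

The appendix of [1] sums the error over pairs of groups, which accounts for the factor $n-1$. Its main text omits this factor, but the factor is needed. Take two classes and $n$ groups with acceptance rate $1/2$, and use (2) to move one rate to $1$. The budget is $(1,0,\dots,0)$, the double sum equals $1$, and the disparity rises from $0$ to $n-1$.

## 5 Label Shift

For binary labels, let $Q_g(\mathcal T):=\Pr_{\mathcal T}(Y=1\mid G=g)$ and $D_g:=|Q_g(\mathcal T)-Q_g(\mathcal S)|$. Let $\beta_g^+$ and $\beta_g^-$ be the true and false positive rates in group $g$. They are determined by $\pi$ and the law of $X$ given $(Y,G)$, so label shift does not change them.

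**Theorem 5.1** ([1, Theorem 5.2]). *Under label shift with $D_g\le B_g$ for all $g$,*

$$
\Delta^\star_{\mathsf{DP}}(\pi,\mathcal T)\le\Delta^\star_{\mathsf{DP}}(\pi,\mathcal S)+(n-1)\sum_gB_g\,|\beta_g^+-\beta_g^-| .
$$

Chen et al. reach this result by bounding the derivative of $v$ and integrating. We prove it directly and obtain the derivative bound as a consequence.

**Corollary 5.2** ([1, Theorem 5.1]). *Under label shift, for $\mathbf b\succeq0$ and $t\ge0$,*

$$
0\le v(\mathbf b+t\mathbf e_g)-v(\mathbf b)\le t\,(n-1)\,|\beta_g^+-\beta_g^-| .
$$

*In particular, $\partial v/\partial b_g\le(n-1)|\beta_g^+-\beta_g^-|$ wherever this derivative exists.*

## 6 Comparisons to Earlier Proofs

| Bound | Proof in [1] | Proof here |
|---|---|---|
| Covariate shift | Covariance identity (Lemma F.1), Cauchy–Schwarz, variance bound (Lemma F.2), triangle inequality | Average over two events, triangle inequality |
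| Label shift | Divergence axioms, affine identity, chain rule, derivative of a supremum, Lipschitz theorem | Affine identity, triangle inequality |
| Lipschitz | Conservative field and line integral | Minimize one function on the curve |
| Subadditive | Subdivide unit budgets, rescale, recombine | Subdivide the given budget |

The rescaling step in the last row uses $B_g\,w(\mathbf e_g)\ge w(B_g\mathbf e_g)$, which does not follow from subadditivity. For $w(b)=b/(1+b)$ and $B_g=1/2$, it reads $1/4\ge1/3$. Subdividing the given budget avoids this step.

We know of no other published proof of the four theorems as stated. One can, however, assemble a short proof of Theorem 4.1 from [4] and either the Hammersley–Chapman–Robbins inequality or data processing. Our saving over those routes is smaller than the saving over [1]: the general inequality is replaced by $\mathbb E[Z^2]\ge(\mathbb EZ)^2$ on two events. For Theorem 5.1, the simplification consists of observing that the two steps recorded in [4, 5] already suffice.

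## 7 Conclusion and Discussion

Both demographic-parity bounds follow from splitting each group in two, by prediction for covariate shift and by label for label shift. Neither requires any analysis of the supremum $v$. The proof of Theorem 4.1 never mentions $Y$, so it also covers shifts that change features and labels together, provided the densities $\omega_g$ exist. We have not revisited the equal-opportunity examples or the experiments of [1].

## References

[1] Y. Chen, R. Raab, J. Wang and Y. Liu. Fairness transferability subject to bounded distribution shift. *NeurIPS*, 2022. arXiv:2206.00129.

[2] C. Schumann, X. Wang, A. Beutel, J. Chen, H. Qian and E. H. Chi. Transfer of machine learning fairness across domains. arXiv:1906.09688, 2019.

[3] S. Wang, W. Guo, H. Narasimhan, A. Cotter, M. Gupta and M. I. Jordan. Robust optimization for fairness with noisy protected groups. arXiv:2002.09343, 2020.

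[4] Z. Jiang, X. Han, H. Jin, G. Wang, R. Chen, N. Zou and X. Hu. Chasing fairness under distribution shift: A model weight perturbation approach. *NeurIPS*, 2023. arXiv:2303.03300.

[5] A. Asiaee and K. Aryan. Fairness under group-conditional prior probability shift: Invariance, drift, and target-aware post-processing. arXiv:2602.05144, 2026.

[6] J. M. Hammersley. On estimating restricted parameters. *J. Roy. Statist. Soc. B*, 12, 1950.

[7] D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.*, 22, 1951.

[8] S. M. Ali and S. D. Silvey. A general class of coefficients of divergence of one distribution from another. *J. Roy. Statist. Soc. B*, 28, 1966.

[9] I. Csiszár. Information-type measures of difference of probability distributions and indirect observations. *Studia Sci. Math. Hungar.*, 2, 1967.

[10] Y. Liu, Y. Fan and D. Gündüz. Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities. arXiv:2602.07999, 2026.

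[11] E. Hille and R. S. Phillips. *Functional Analysis and Semi-Groups*. American Mathematical Society, 1957.

## A Omitted Proofs

**Proof of Theorem 3.2.**

*Statement:* If $\nabla v\preceq\mathbf L$ along a monotone curve from $0$ to $\mathbf B$, then $v(\mathbf B)\le v(0)+\mathbf L\cdot\mathbf B$.

*Proof.* Fix $\varepsilon>0$. The function $f(\mathbf b):=v(\mathbf b)-\mathbf L\cdot\mathbf b-\varepsilon\|\mathbf b\|_1$ is continuous on the curve, so it has a minimum there. From any point $\mathbf b\ne\mathbf B$, the curve continues by arbitrarily small nonzero steps $\mathbf h\succeq0$. For small enough steps,

$$
f(\mathbf b+\mathbf h)-f(\mathbf b)=(\nabla v(\mathbf b)-\mathbf L)\cdot\mathbf h-\varepsilon\|\mathbf h\|_1+o(\|\mathbf h\|_1)<0 .
$$

The minimum is therefore at $\mathbf B$, so $f(\mathbf B)\le f(0)=v(0)$. Let $\varepsilon\to0$. ∎

**Proof of Theorem 3.4.**

*Statement:* If $w$ is subadditive below $\mathbf B$ and has right partial derivatives $L_g$ at $0$, then $w(\mathbf B)\le\mathbf L\cdot\mathbf B$.

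*Proof.* Write $\mathbf B$ as the sum of $N$ copies of each vector $B_g\mathbf e_g/N$. All partial sums are $\preceq\mathbf B$, and $w(0)=0$. Hence

$$
w(\mathbf B)\le\sum_gN\,w(B_g\mathbf e_g/N)\ \xrightarrow[N\to\infty]{}\ \sum_gL_gB_g . \qquad ∎
$$

**Proof of Theorem 4.1.**

*Statement:* Under covariate shift, $\Delta^\star_{\mathsf{DP}}$ increases by at most $(n-1)\sum_g\sqrt{\beta_g(1-\beta_g)\operatorname{Var}_{\mathcal S}[\omega_g]}$.

*Proof.* Fix a group and drop its subscript. Take expectations over $(X,\hat Y)$ in that group under the source, including the randomness of the policy. Because the policy is unchanged, the target probability of $\hat Y=y$ is $\mathbb E[\omega(X)\Pr(\hat Y=y\mid X)]=\mathbb E[\omega\mathbf 1_{\hat Y=y}]$. Subtracting the source probabilities gives

$$
\mathbb E\big[(\omega-1)\mathbf 1_{\hat Y=1}\big]=\delta,\qquad \mathbb E\big[(\omega-1)\mathbf 1_{\hat Y=0}\big]=-\delta .
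$$

If $\beta\in\{0,1\}$, one of the two events is null, so $\delta=0$. Otherwise, $\omega-1$ has conditional means $\delta/\beta$ and $-\delta/(1-\beta)$ on these events. Since a mean square is at least the square of the mean,

$$
\operatorname{Var}_{\mathcal S}[\omega]=\mathbb E\big[(\omega-1)^2\big]\ge\beta\Big(\frac{\delta}{\beta}\Big)^2+(1-\beta)\Big(\frac{\delta}{1-\beta}\Big)^2=\frac{\delta^2}{\beta(1-\beta)} .
$$

In both cases $|\delta|\le\sqrt{\beta(1-\beta)\operatorname{Var}_{\mathcal S}[\omega]}$. Substitute this into (1). ∎

**Proof of Corollary 4.2.** Apply Theorem 4.1 to the binary prediction $\mathbf 1_{\hat Y=y}$ and sum over $y$. ∎

**Proof of Theorem 5.1.**

*Statement:* Under label shift within budget $\mathbf B$, $\Delta^\star_{\mathsf{DP}}$ increases by at most $(n-1)\sum_gB_g|\beta_g^+-\beta_g^-|$.

*Proof.* Under either distribution, group $g$ has acceptance rate $\beta_g^-+(\beta_g^+-\beta_g^-)Q_g$. Subtracting gives $|\delta_g|\le B_g|\beta_g^+-\beta_g^-|$. Substitute this into (1). ∎

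**Proof of Corollary 5.2.** Enlarging the budget cannot lower the supremum, which gives the first inequality. For the second, take any $\mathcal T$ within budget $\mathbf b+t\mathbf e_g$. Moving $Q_g(\mathcal T)$ toward $Q_g(\mathcal S)$ by at most $t$ gives a target $\mathcal T'$ within budget $\mathbf b$. Theorem 5.1, with source $\mathcal T'$ and budget $t\mathbf e_g$, yields

$$
\Delta^\star_{\mathsf{DP}}(\pi,\mathcal T)\le v(\mathbf b)+t(n-1)|\beta_g^+-\beta_g^-| .
$$

Take the supremum over $\mathcal T$. ∎

### A.1 Omitted Details for Section 3.1

We show that Theorem 3.2 fails for curves that backtrack. None of the proofs above uses this example.

Let $s(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Define the $C^1$ function

$$
F(x,y):=1-\big(1-s(x)\big)\big(1-s(2y)\big)+s(x)\,s(2y-1).
$$

Its partial derivatives are

$$
\begin{aligned}
\partial_xF&=s'(x)\big[1-s(2y)+s(2y-1)\big]\in[0,\tfrac32],\\
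\partial_yF&=2\big(1-s(x)\big)s'(2y)+2s(x)\,s'(2y-1)\ge0 .
\end{aligned}
$$

The derivative $\partial_yF$ vanishes along the polygonal curve

$$
(0,0)\to(1,0)\to(1,\tfrac12)\to(0,\tfrac12)\to(0,1)\to(1,1)=:\mathbf B .
$$

Thus $\nabla F\preceq\mathbf L:=(\tfrac32,0)$ on this curve, although $F(\mathbf B)-F(0)=2>\mathbf L\cdot\mathbf B$.

It remains to realize $F$ as a worst-case disparity. Take groups $1$ and $2$, a one-point label space, and features in $\{1,2\}\times\{0,1\}$. Outcome laws can then be identified with feature laws. For $a\in[0,1]$, let $P_{g,a}$ be the law of $(g,Z)$ with $Z\sim\mathrm{Bernoulli}(a)$. Set $\Psi(P_{1,a}\parallel P_{2,c}):=F(a,c)$, and set $\Psi:=0$ on all other ordered pairs. This is a premetric. Let $\mathcal S_g=P_{g,0}$, and let $D_g$ be total variation distance.

The target with group laws $(P_{1,a},P_{2,c})$ has shift $(a,c)$ and disparity $F(a,c)$. The only other targets with nonzero disparity exchange these two laws. They require a budget $\succeq(1,1)$, where $F$ already takes its maximum value $2$. Since $F$ is nondecreasing in each coordinate and constant in each coordinate beyond $1$, we have $v=F$ on the whole nonnegative quadrant. ∎
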